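# When does an adaptive posterior have an adaptive mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of the Bayes' density estimator is usually deduced from a posterior contraction rate $\epsilon_n$ through the bound $\epsilon_n^2+\delta_n$, where $\delta_n$ is the expected posterior mass outside the ball of radius $\epsilon_n$. We consider priors that do not depend on the sample size and are supported on densities bounded away from zero. For these, in the Hellinger metric, the sharp bound is $\epsilon_n^2+\delta_n^{1-o(1)}(\epsilon_n^2/n)^{1/4}$. Consequently, minimax contraction over a Hölder class of regularity $\beta$ forces the Bayes' estimator to be minimax-optimal if and only if $\beta\le 1/4$. For larger $\beta$ we find the exact worst-case exponent of the risk, and the critical polynomial decay of $\delta_n$ that restores optimality.

## 1. Introduction

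A theorem on Bayesian adaptive density estimation commonly makes two assertions: the posterior distribution contracts at the minimax rate, and the Bayes' estimator converges at the same rate. The survey of Scricciolo (2014) presents results of this form for random histograms, random polygons and Gaussian mixtures, and stresses the value of priors that involve neither the regularity of the truth nor the sample size. It recalls that the second assertion follows from the first when the posterior tail vanishes fast enough. Its definition of adaptive concentration, however, prescribes no speed for the tail. We ask whether any speed is needed when the same prior is used at every sample size.

Let $X^{(n)}=(X_1,\dots,X_n)$ be i.i.d. observations from a density $f_0$ with respect to a measure $\lambda$, and let $\mathbb E_0$ denote expectation under their law. For a prior $\Pi$ on densities, the Bayes' estimator is $\hat f_n=\int f\,\Pi(\mathrm df\mid X^{(n)})$. Write $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance. If $\delta_n=\mathbb E_0\Pi(h(f,f_0)>\epsilon_n\mid X^{(n)})$, convexity gives
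$$\mathbb E_0h^2(\hat f_n,f_0)\le\epsilon_n^2+2\delta_n.\tag{1}$$
When one only knows that $\delta_n\to0$, this yields no rate. The literature deals with the difficulty in three ways.

(a) One proves separately that $\delta_n=O(\epsilon_n^2)$, following Ghosal et al. (2000) and Shen and Wasserman (2001). For instance, Gao and Zhou (2016) strengthen their contraction theorem to an exponential tail bound in order to treat the posterior mean. See also Hoffmann et al. (2015).

(b) One replaces the mean by the center of a small ball carrying most of the posterior mass, as in Belitser and Ghosal (2003).

(c) One replaces $\hat f_n$ by the average of $\hat f_0,\dots,\hat f_n$, which is controlled by a prior mass condition. See Yang and Barron (1999) and Martin and Hong (2012).

None of these tells what contraction by itself implies for the risk of $\hat f_n$, and we know of no general improvement on (1). Castillo and van der Vaart (2012) show that the mean of a rate-optimal posterior can be sub-optimal for sparse sequences. Their losses are non-convex, so that phenomenon has a different source.

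We prove that, for priors on densities bounded away from zero, the last term in (1) can be replaced by a multiple of
$$\delta_n^{s}\,(\epsilon_n^2/n)^{1/4},\qquad\text{for any }s<1,$$
and that this is false for every $s>1$. No assumption is made on prior mass, entropy or tests. The factor $(\epsilon_n^2/n)^{1/4}$ is at most $\epsilon_n^2$ exactly when $\epsilon_n\ge n^{-1/6}$, which is the minimax rate for regularity $1/4$. Beyond this regularity the mean of an adaptive posterior can lose a power of $n$.

The results are stated in Section 2 and their scope is discussed in Section 3. Proofs are in the appendices. We write $\mathrm{KL}(f_0;g)=\int f_0\log(f_0/g)\,\mathrm d\lambda$ and $\chi^2(f_0\|g)=\int(f_0-g)^2/g\,\mathrm d\lambda$. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ is inequality up to such a constant.

## 2. Adaptation of the Bayes' estimator

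We begin with a bound valid on any sample space. Assume that, for some $\Lambda<\infty$,
$$f_0\le\Lambda f\quad\text{for $\Pi$-almost every }f.\tag{A}$$
Put $\kappa=(1+\sqrt\Lambda)^2$. Every density $g\ge f_0/\Lambda$ satisfies
$$\tfrac14\|g-f_0\|_1^2\le h^2(g,f_0)\le\mathrm{KL}(f_0;g)\le\chi^2(f_0\|g)\le\kappa h^2(g,f_0)\le2\kappa.\tag{2}$$
A bound on the expected $\chi^2$-divergence therefore covers all these losses.

**Theorem 1.** *Assume (A). Let $1/2\le s<1$, $n^{-1/2}\le\epsilon\le1$ and $0<\delta\le1/4$. Suppose that*
$$\mathbb E_0\Pi\big(h(f,f_0)>\epsilon\mid X^{(t)}\big)\le\delta\qquad\text{for all integers }t\in[n/2,n].\tag{3}$$
*Then, for a constant $C$ depending only on $\Lambda$ and $s$,*
$$\mathbb E_0\chi^2(f_0\|\hat f_n)\le C\big\{\epsilon^2+\delta^s(\epsilon^2/n)^{1/4}\big\}.$$

The proof, in Appendix A, has two steps. First, (3) is upgraded to a bound of order $\delta^s\sqrt n\,\epsilon$ on $\mathbb E_0[-\log\Pi(h(f,f_0)\le\epsilon\mid X^{(t)})]$. Second, the risk at the single sample size $n$ is bounded in terms of the average risk over a short stretch of preceding sample sizes. Both steps use (3) at sample sizes below $n$, and this cannot be avoided.

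**Example 1** (Sample-size-dependent priors). Let $f_0\equiv1$ on $[0,1]$ and let $f_1\ge1/2$ be another density. For any $\delta_n\in(0,1)$ there is, by continuity, a prior $\Pi_n$ on $\{f_0,f_1\}$ with $\mathbb E_0\Pi_n(\{f_1\}\mid X^{(n)})=\delta_n$. By Jensen's inequality, $\mathbb E_0\|\hat f_n-f_0\|_1^2\ge\delta_n^2\|f_1-f_0\|_1^2$. If $\delta_n\to0$ slowly, the posterior contracts at every rate while the risk vanishes arbitrarily slowly.

We now turn to adaptation on $[0,1]$. Fix $0<b<1<L$. Let $\mathscr F_\beta$ be the set of densities with $f\ge b$ and $[f]_\beta+\|f\|_\infty\le L$, where $[f]_\beta$ is the Hölder seminorm of order $\beta>0$. The minimax rate over $\mathscr F_\beta$, in the Hellinger or the $L^1$-metric, is $\epsilon_{n,\beta}=n^{-\beta/(2\beta+1)}$. From here on, priors do not depend on $n$.

**Definition 1.** The *posterior tail* of $\Pi$ over $\mathscr F_\beta$ is
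$$T_n(\Pi,\beta,M)=\sup_{f_0\in\mathscr F_\beta}\mathbb E_0\Pi\big(h(f,f_0)>M\epsilon_{n,\beta}\mid X^{(n)}\big).$$
The posterior *adapts to* $\beta$ if $T_n(\Pi,\beta,M)\to0$ for some $M$. The prior is *bounded away from zero* if $\Pi(f\ge c)=1$ for some $c>0$.

Priors bounded away from zero satisfy (A) uniformly over all the classes $\mathscr F_\beta$. They include random histograms and polygons with heights restricted from below, as well as any random density mixed with a fixed proportion of the uniform one.

**Corollary 1.** *Let $\Pi$ be bounded away from zero and let its posterior adapt to $\beta$. Then*
$$\sup_{f_0\in\mathscr F_\beta}\mathbb E_0\chi^2(f_0\|\hat f_n)=\begin{cases}O(\epsilon_{n,\beta}^2),&\beta\le1/4,\\[2pt] o\big(n^{-(4\beta+1)/(8\beta+4)}\big),&\beta>1/4.\end{cases}$$
*For $\beta>1/4$, the risk is still $O(\epsilon_{n,\beta}^2)$ if $T_n(\Pi,\beta,M)=O(n^{-\alpha})$ for some*
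$$\alpha>\alpha_\beta:=\frac{4\beta-1}{8\beta+4}.$$

This is Theorem 1 with $\epsilon=2M\epsilon_{n,\beta}$, with $\delta$ bounding $T_t(\Pi,\beta,M)$ over $t\in[n/2,n]$, and with $s$ close to one. In particular, a tail of order $n^{-1/2}$ suffices at every regularity level.

The first step of the proof also shows that the usual prior mass condition is necessary in this setting. We need this fact below.

**Proposition 1.** *Under the assumptions of Corollary 1, there is $C$ such that, for all large $n$,*
$$\inf_{f_0\in\mathscr F_\beta}\Pi\big(\chi^2(f_0\|f)\le C\epsilon_{n,\beta}^2\big)\ge e^{-Cn\epsilon_{n,\beta}^2}.$$

The next theorem shows that the bounds are sharp, and that the worst case occurs arbitrarily close to any given prior that is bounded away from zero.

**Theorem 2.** *Let $\Pi_0$ be bounded away from zero. Let $\delta_n\downarrow0$ be positive, with $n\delta_n$ non-decreasing. There are priors $\Pi_1$ and $\Pi_2$, arbitrarily close to $\Pi_0$ in total variation and each a mixture of $\Pi_0$ with a discrete prior on regular histograms, that have the following properties.*

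(i) *If the posterior of $\Pi_0$ adapts to $\beta$, then, for $i=1,2$ and all large $M$,*
$$T_n(\Pi_i,\beta,M)\le T_n(\Pi_0,\beta,M)+O(\delta_n).$$

(ii) *The prior $\Pi_1$ is bounded away from zero. For every $\beta>1/4$ and $\theta>1$, its Bayes' estimator satisfies*
$$\sup_{f_0\in\mathscr F_\beta}\mathbb E_0\|\hat f_n-f_0\|_1^2\ge\delta_n^\theta\,(\epsilon_{n,\beta}^2/n)^{1/4}\quad\text{for infinitely many }n.$$

(iii) *For every $\beta>0$ and $\theta>1$, the Bayes' estimator of $\Pi_2$ satisfies*
$$\sup_{f_0\in\mathscr F_\beta}\mathbb E_0\|\hat f_n-f_0\|_1^2\ge\delta_n^\theta\quad\text{for infinitely many }n.$$

By (2), the same conclusions hold with either the Hellinger or the $L^1$-metric used throughout. A suitable starting prior is supplied by a standard coding construction, in the manner of Barron and Cover (1991).

**Proposition 2.** *There is a prior $\Pi_0$, bounded away from zero, such that for every $\beta>0$ we have $T_n(\Pi_0,\beta,M)=O(1/n)$ when $M$ is large enough.*

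Apply Theorem 2 to this prior. With $\delta_n=1/\log(n+2)$, the posterior of $\Pi_1$ adapts to every $\beta>0$ without logarithmic loss, but its mean loses a power of $n$ for every $\beta>1/4$. The exponent $(4\beta+1)/(8\beta+4)$ in Corollary 1 is thus exact. With $\delta_n=n^{-\alpha}$, part (ii) shows that no $\alpha<\alpha_\beta$ guarantees optimality. Part (iii) shows that the exponent of $\delta_n$ in (1) cannot be improved if the densities in the support may vanish.

**Example 2** (Lipschitz densities). For $\beta=1$ the minimax risk is of order $n^{-2/3}$. Among priors bounded away from zero whose posteriors adapt to $\beta=1$, the worst risk is $n^{-5/12+o(1)}$ along a subsequence. To recover the minimax risk, (1) asks for a tail of order $n^{-2/3}$, whereas the critical order is $n^{-1/4}$.

The construction in Appendix D explains the fourth root. As in the inconsistency example of Barron et al. (1999), we add rapidly oscillating histograms whose average likelihood imitates that of the truth. That average is the partition function of a random energy model (Derrida, 1981), and the imitation breaks down at a critical sample size. When $n$ exceeds this size by a fraction $\eta$, the average has lost a factor $e^{-O(n\eta^2)}$, and a single histogram dominates it with probability of order $\eta$. The log marginal likelihood of the rest of the prior is made to fluctuate by about $\sqrt n\,\epsilon$. This occasionally makes up for the loss when $n\eta^2\approx\sqrt n\,\epsilon$, that is, when $\eta\approx(\epsilon^2/n)^{1/4}$.

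## 3. Final remarks

Using one prior for all sample sizes has a quantitative consequence. Under (A), posterior contraction at a polynomial rate implies a polynomial risk bound for the Bayes' estimator, however slowly the posterior tail vanishes. The rate is inherited in full down to $n^{-1/6}$, and in general no further.

The priors of Theorem 2 are built for the purpose. They do not contradict the risk bounds for the particular mixtures reviewed by Scricciolo (2014), but they show that such bounds require more than adaptive concentration.

Two questions are not settled here. The upper bound assumes contraction in the Hellinger metric, and we do not know whether $L^1$-contraction suffices under (A) when $\beta\le1/4$. Also, our results concern the risk, and the threshold for convergence of $\hat f_n$ in probability may be different.

## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $\Lambda$ and $s$. By (2) and $\epsilon^2\ge1/n$, we may assume $n\ge8$. We may also assume $\delta\ge1/n$, because $n^{-s}(\epsilon^2/n)^{1/4}\le\epsilon^2$.

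Let $U=\{f:h(f,f_0)\le\epsilon\}$ and
$$Z_t(B)=\int_B\prod_{i\le t}\frac f{f_0}(X_i)\,\Pi(\mathrm df).$$
Write $Z_t$ for the integral over all densities, and $D_t=-\mathbb E_0\log Z_t$. Since $Z_t(B)\ge\Lambda^{-t}\Pi(B)$ and $\mathbb E_0Z_t(B)\le\Pi(B)$, all logarithms below are square integrable.

By (3), $\Pi(U)>0$. Let $g_t$ be the posterior mean conditional on $U$. By convexity, $h(g_t,f_0)\le\epsilon$. Hence, for every $t\ge0$,
$$D_{t+1}-D_t=\mathbb E_0\mathrm{KL}(f_0;\hat f_t)\in[0,2\kappa],\qquad \mathbb E_0\log\frac{Z_t(U)}{Z_{t+1}(U)}=\mathbb E_0\mathrm{KL}(f_0;g_t)\le\kappa\epsilon^2.\tag{4}$$

**Lemma 1.** *For $3n/4\le t\le n$, we have $\mathbb E_0[-\log\Pi(U\mid X^{(t)})]\le C\delta^s\sqrt n\,\epsilon$.*

**Proof.** We may assume $\Pi(U)<1$. Let $\tilde g_t$ be the posterior mean conditional on $U^c$, and put
$$y_t=\frac{Z_t(U^c)}{Z_t(U)},\qquad\Phi_t=\log(1+y_t^s),\qquad\pi_t=1-e^{-\Phi_t},\qquad\ell_t=\mathbb E_0\Phi_t.$$
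With $w=\Pi(U^c\mid X^{(t)})$, we have $\pi_t=w^s/(w^s+(1-w)^s)\le w^s$. Thus
$$\mathbb E_0\pi_t\le p:=\delta^s\in[1/n,1/2]\qquad(n/2\le t\le n).$$
For $n/2\le t<n$, write
$$\Delta_t=\Phi_{t+1}-\Phi_t=\log(1-\pi_t+\pi_t\rho_t^s),\qquad\rho_t=(\tilde g_t/g_t)(X_{t+1}).$$

*(i) The drift.* Let $q=1/(1-s)\ge2$. For $0\le v\le\Lambda$ we have $v^q\le1+q(v-1)+C(v-1)^2$. By Hölder's inequality and (2),
$$\mathbb E_0[\rho_t^s\mid X^{(t)}]\le\Big(\int g_t\,(f_0/g_t)^q\,\mathrm d\lambda\Big)^{1-s}\le1+C\chi^2(f_0\|g_t)\le1+C\epsilon^2.$$
Therefore $\mathbb E_0(e^{\Delta_t}-1)\le Cp\epsilon^2$.

On the event $\Delta_t\ge-1-\log\Lambda$ we have $c\Delta_t^2\le e^{\Delta_t}-1-\Delta_t$. On its complement, $\pi_t>1/2$ and
$$e^{\Delta_t}\ge\rho_t\ge\frac1{\Lambda u},\qquad u=(g_t/f_0)(X_{t+1}).$$
There $u>e$, so $\Delta_t^2\le\log^2(\Lambda u)\le C\pi_t(\sqrt u-1)^2$. In both cases,
$$c\Delta_t^2\le e^{\Delta_t}-1-\Delta_t+C\pi_t(\sqrt u-1)^2.$$
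Since $\mathbb E_0[(\sqrt u-1)^2\mid X^{(t)}]\le\epsilon^2$, taking expectations gives
$$c\,\mathbb E_0\Delta_t^2\le\ell_t-\ell_{t+1}+Cp\epsilon^2.\tag{5}$$

*(ii) The variance.* The Efron–Stein inequality states that a function $Y$ of independent variables satisfies $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ whenever $Y_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). As $\Phi_{t+1}$ is symmetric in the observations,
$$\operatorname{Var}\Phi_{t+1}\le n\,\mathbb E_0\Delta_t^2.$$
From $\pi_{t+1}\ge\Phi_{t+1}/(1+\Phi_{t+1})$ and the Cauchy–Schwarz inequality,
$$\ell_{t+1}^2\le p\,\big(\ell_{t+1}+\ell_{t+1}^2+\operatorname{Var}\Phi_{t+1}\big).$$
Set $x_t=\ell_t/p$. Using $p\le1/2$ and $p\ell\le p^2+\ell^2/4$, we obtain
$$x_{t+1}^2\le4+4n\,\mathbb E_0\Delta_t^2/p.\tag{6}$$
Moreover, $|\Delta_t|\le|\log\rho_t|$, and $\log^2v\le C(\sqrt v-1)^2$ for $v\ge1/\Lambda$. Applying the latter to $g_t/f_0$ and $\tilde g_t/f_0$ shows that $\mathbb E_0\Delta_t^2\le C$. Hence (6) gives the crude bound $x_{t+1}\le Cn$.

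*(iii) Backward iteration.* By (5), (6) and $1/n\le\epsilon^2$, there are constants $c_1,C_1$ with
$$x_t\ge x_{t+1}+2c_1x_{t+1}^2/n-C_1\epsilon^2.$$
Let $x^*=(C_1n\epsilon^2/c_1)^{1/2}$. If $x_{t+1}\ge x^*$, then $x_t\ge x_{t+1}(1+c_1x_{t+1}/n)\ge x^*$, and
$$\frac1{x_{t+1}}-\frac1{x_t}\ge\frac{c_1/n}{1+c_1x_{t+1}/n}\ge\frac{c_2}n.$$
If $x_t\ge x^*$ for some $t\in[3n/4,n]$, this can be iterated backwards at least $n/8$ times, giving $1/x_t\ge c_2/8$. Thus $x_t\le\max(x^*,8/c_2)\lesssim\sqrt n\,\epsilon$ throughout that range. Finally,
$$-\log\Pi(U\mid X^{(t)})=\log(1+y_t)\le\Phi_t/s.\qquad\square$$

The next lemma compares contaminating the model with deleting observations. The coordinatewise comparison is borrowed from information theory, where it is used to compare a noisy channel with an erasure channel; see Polyanskiy and Wu (2017).

**Lemma 2.** *Let $0<\tau\le1/\kappa$ and $J\sim\mathrm{Bin}(n+1,\kappa\tau)$. Under (A),*
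$$\mathbb E_0\chi^2(f_0\|\hat f_n)\le\frac{D_{n+1}-\mathbb ED_{n+1-J}}{(n+1)\tau}+\tau\Lambda\kappa\,\mathbb E_0\!\int h^2(f,f_0)\,\Pi(\mathrm df\mid X^{(n)}).$$

**Proof.** Consider quantities of the form $-\mathbb E_0\log\int\prod_{i\le n+1}a_i(f)\,\Pi(\mathrm df)$, where each factor is of one of three kinds:

- *kept*, $a_i(f)=(f/f_0)(X_i)$;
- *deleted*, $a_i(f)=1$;
- *contaminated*, $a_i(f)=(1-\tau)(f/f_0)(X_i)+\tau$.

Let $D^\tau$ be the value when all factors are contaminated.

Fix $i$ and the kinds of the other factors. Let $g$ be the mean of $f$ under the probability measure proportional to $\prod_{l\ne i}a_l(f)\,\Pi(\mathrm df)$. It is independent of $X_i$ and satisfies $g\ge f_0/\Lambda$. Relative to deleting the $i$th factor, keeping it adds $\mathbb E_0\mathrm{KL}(f_0;g)$. Contaminating it adds the expectation of
$$\mathrm{KL}(f_0;g)-\int f_0\log\big(1+\tau(f_0/g-1)\big)\mathrm d\lambda\ \ge\ \mathrm{KL}(f_0;g)-\tau\chi^2(f_0\|g)\ \ge\ (1-\kappa\tau)\mathrm{KL}(f_0;g).$$
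So the value does not increase, on average, when a contaminated factor is instead deleted with probability $\kappa\tau$ and kept otherwise. Doing this for each $i$ in turn yields
$$D^\tau\ge\mathbb ED_{n+1-J}.\tag{7}$$

Now let $\psi_f=f_0/f-1\ge-1$, and note that $\tau\le1/4$. We use Jensen's inequality, the bound $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and symmetry:
$$\begin{aligned}D_{n+1}-D^\tau&=\mathbb E_0\log\int\prod_{i\le n+1}\big(1+\tau\psi_f(X_i)\big)\,\Pi(\mathrm df\mid X^{(n+1)})\\&\ge(n+1)\,\mathbb E_0\int(\tau\psi_f-\tau^2\psi_f^2)(X_{n+1})\,\Pi(\mathrm df\mid X^{(n+1)}).\end{aligned}$$
Write $\Pi(\mathrm df\mid X^{(n+1)})=(f/\hat f_n)(X_{n+1})\,\Pi(\mathrm df\mid X^{(n)})$ and integrate out $X_{n+1}$. The term in $\psi_f$ becomes
$$\int\frac{f_0}{\hat f_n}(f_0-\hat f_n)\,\mathrm d\lambda=\chi^2(f_0\|\hat f_n).$$
The term in $\psi_f^2$ becomes
$$\iint\frac{f_0}{\hat f_n}\,\frac{(f_0-f)^2}{f}\,\mathrm d\lambda\,\Pi(\mathrm df\mid X^{(n)})\le\Lambda\kappa\int h^2(f,f_0)\,\Pi(\mathrm df\mid X^{(n)}).$$
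Together with (7), these prove the lemma. $\square$

**Proof of Theorem 1.** Let $3n/4\le t\le n$. Since $Z_{n+1}\ge Z_{n+1}(U)$, Lemma 1 and (4) give
$$D_{n+1}-D_t\le(n+1-t)\kappa\epsilon^2+C\delta^s\sqrt n\,\epsilon.\tag{8}$$
Choose $\kappa\tau=(\epsilon^2/n)^{1/4}/8\le1/8$ in Lemma 2. Use (8) when $1\le J\le n/4+1$, and the bound $D_{n+1}-D_{n+1-J}\le2\kappa J$ otherwise. By Hoeffding's inequality,
$$\mathbb E[J;\,J>n/4+1]=(n+1)\kappa\tau\,\mathbb P\big(\mathrm{Bin}(n,\kappa\tau)>n/4\big)\le(n+1)\kappa\tau e^{-n/32}.$$
Hence
$$\mathbb E_0\chi^2(f_0\|\hat f_n)\lesssim\epsilon^2+e^{-n/32}+\frac{\delta^s\epsilon}{\tau\sqrt n}+\tau(\epsilon^2+\delta)\lesssim\epsilon^2+\delta^s(\epsilon^2/n)^{1/4}.\qquad\square$$

## Appendix B. Proof of Proposition 1

For large $n$, condition (3) holds uniformly over $\mathscr F_\beta$ with $\epsilon=2M\epsilon_{n,\beta}$ and $\delta=1/4$. By (4) and (8),
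$$D_n\le D_{\lceil3n/4\rceil}+Cn^{1/(2\beta+1)}.$$
Iterate this down to a fixed sample size $n_0$, where $D_{n_0}\le2\kappa n_0$. This gives $D_n\lesssim n^{1/(2\beta+1)}=n\epsilon_{n,\beta}^2$. By Jensen's inequality and Lemma 1,
$$\log\Pi(U)\ge\mathbb E_0\log Z_n(U)=-D_n+\mathbb E_0\log\Pi(U\mid X^{(n)})\ge-Cn\epsilon_{n,\beta}^2.$$
The assertion follows from (2). $\square$

## Appendix C. Proof of Proposition 2

We use a version of the square-root summability argument of Walker (2004). Priors here may be unnormalized finite measures.

**Lemma 3.** *Suppose that $\Pi(\chi^2(f_0\|f)\le C_0\epsilon^2)\ge e^{-C_0n\epsilon^2}$. If a part of $\Pi$ consists of masses $w_i$ at densities $f_i$, $i\ge1$, then its expected posterior weight is at most*
$$e^{C_0n\epsilon^2/2}\Big(\sum_i\sqrt{w_i}\,e^{-nh^2(f_i,f_0)/2}\Big)^{1/2}.$$

**Proof.** We have $\mathbb E_0\prod_{i\le n}(f_0/f)(X_i)=(1+\chi^2(f_0\|f))^n$. Jensen's inequality on the $\chi^2$-neighborhood then gives $\mathbb E_0Z_n^{-1}\le e^{2C_0n\epsilon^2}$.

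The contribution $Z_n'$ of the given part satisfies $\mathbb E_0\sqrt{Z_n'}\le\sum_i\sqrt{w_i}\,(1-h^2(f_i,f_0)/2)^n$. As $Z_n'\le Z_n$, Hölder's inequality gives
$$\mathbb E_0(Z_n'/Z_n)\le\mathbb E_0(Z_n'/Z_n)^{1/4}\le\big(\mathbb E_0\sqrt{Z_n'}\big)^{1/2}\big(\mathbb E_0Z_n^{-1}\big)^{1/4}.\qquad\square$$

**Proof of Proposition 2.** Let $e_1,e_2,\dots$ be the orthonormal Legendre basis on $[0,1]$. For integers $K,q\ge1$ and $z\in\mathbb Z^K$, take the $L^2$-projection of $q^{-1}\sum_{i\le K}z_ie_i$ on the closed convex set $\{f\ge b,\ \int f=1\}$. Give it mass proportional to
$$\Big(4^{-K}q^{-2}\prod_{i\le K}(1+|z_i|)^{-2}\Big)^2.$$
The square roots of these masses are summable.

Let $f_0\in\mathscr F_\beta$ have coefficients $c_i$. Jackson's theorem gives $\sum_{i\ge I}c_i^2\lesssim I^{-2\beta}$. In particular, the $i$th largest coefficient in absolute value is $O(i^{-\beta-1/2})$.

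Take $K=\lceil n\epsilon_{n,\beta}^2\rceil$ and $q=\lceil\sqrt n\rceil$, and obtain $z_i$ by rounding $qc_i$ towards zero. The resulting density $f$ satisfies
$$\chi^2(f_0\|f)\le\|f-f_0\|_2^2/b\lesssim K/n+K^{-2\beta}\lesssim\epsilon_{n,\beta}^2.$$
Its mass is at least $e^{-CK}$, because $\log q\lesssim K$ and
$$\sum_{i\le K}\log(1+|z_i|)\le\sum_{i\le K}\log\big(1+C(K/i)^{\beta+1/2}\big)\lesssim K.$$
Lemma 3 now gives $T_n(\Pi_0,\beta,M)\lesssim e^{-n\epsilon_{n,\beta}^2}$ for large $M$. $\square$

## Appendix D. Proof of Theorem 2

The two priors come from the same construction, with amplitude $a=1/2$ for $\Pi_1$ and $a=1$ for $\Pi_2$. Given an integer $m$, let $\bar f$ denote the histogram obtained by averaging $f$ over $2^m$ equal bins.

### D.1. Two lemmas

Fix a non-zero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. For a fixed integer $A$, integers $1\le k\le m^{2/3}$ and $\omega\in\{0,1\}^{Ak}$, put
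$$f_\omega(x)=1+A\sqrt{k/m}\,\sum_{i=1}^{Ak}\omega_i\,\phi(Akx-i+1).$$
For large $m$ these densities take values in $[1/2,3/2]$, and $\|f_\omega-\bar f_\omega\|_\infty\le Cm2^{-m}$. Also $[f_\omega]_\beta\le C_\beta k^\beta\sqrt{k/m}$. Hence there is $c_\beta>0$ such that, for large $m$,
$$f_\omega\in\mathscr F_\beta\quad\text{whenever }k\le c_\beta m^{1/(2\beta+1)}.\tag{9}$$

**Lemma 4.** *The integer $A$ can be chosen so that the following holds for all large $m$ and all $k\le m^{2/3}$. For every measure $\mu$ on densities with mass at most 2, there is $\omega$ such that, under sampling from $g=\bar f_\omega$,*
$$\mathbb P\Big(\int\prod_{i\le m}\frac fg(X_i)\,\mu(\mathrm df)>e^{-4k}\Big)\le2e^{-k}.$$

**Proof.** The Varshamov–Gilbert bound provides at least $2^{Ak/8}$ vectors $\omega$ at mutual Hamming distance at least $Ak/8$ (Tsybakov, 2009, Lemma 2.9). For large $A$ we can keep $H=\lceil e^{6k}\rceil$ of them. Their histograms have squared Hellinger distances at least $cA^2k/m$, with $c$ depending only on $\phi$. So, for large $A$, the $m$-fold product densities $p_\omega$ of these histograms satisfy $\int\sqrt{p_\omega p_{\omega'}}\le1/H$ for $\omega\ne\omega'$.

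Let $Q=\int f^{\otimes m}\mu(\mathrm df)$. By the Cauchy–Schwarz inequality,
$$\sum_\omega\int\sqrt{Qp_\omega}\le\sqrt2\,\Big\|\sum_\omega\sqrt{p_\omega}\Big\|_2\le2\sqrt H.$$
Some $\omega$ therefore has $\int\sqrt{Qp_\omega}\le2e^{-3k}$. Apply Markov's inequality to $\sqrt{Q/p_\omega}$. $\square$

**Lemma 5.** *Let $\xi_{l,i}$ be independent fair signs, let $m$ be large and let $m^{-1/2}\le\eta\le1/20$. There is an integer $N\le2^m$ such that*
$$W_n=\frac1N\sum_{l\le N}\prod_{i\le n}(1+a\xi_{l,i})$$
*has the following properties.*

(a) *For $n\ge m$ and $0\le\tau\le1/2$,*
$$\mathbb EW_n^{1-\tau}\le(m+1)\exp\{-(n-m)\tau/8+n\tau^2\}.$$

(b) *Consider the event that $W_m\ge e^{-22m\eta^2}/(m+1)$ and a single term accounts for at least $9/10$ of $W_m$. Its probability is at least $c\eta$ if $a=1/2$, and at least $1/e$ if $a=1$.*

**Proof.** By subadditivity,
$$\mathbb EW_n^{1-\tau}\le N^\tau\big[\mathbb E(1+a\xi)^{1-\tau}\big]^n.\tag{10}$$

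For $a=1$, take $N=2^m$. The right side of (10) equals $2^{-\tau(n-m)}$, which gives (a). With probability $(1-1/N)^{N-1}\ge1/e$, exactly one term of $W_m$ is non-zero, and then $W_m=1$. This gives (b).

Now let $a=1/2$. Put $p_i=\binom mi2^{-m}$, $t=\lfloor(3/4-\eta)m\rfloor$ and $N=\lfloor1/p_t\rfloor$. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. We use the standard bound
$$\mathbb P\big(\mathrm{Bin}(m,v)=t\big)\ge(m+1)^{-1}e^{-m\,\mathrm{kl}(t/m,\,v)}.\tag{11}$$
It gives $N\le(m+1)e^{mI}$, where $I=\mathrm{kl}(3/4,1/2)>1/8$.

Let $Y$ equal $\log(3/2)$ with probability $3/4$ and $\log(1/2)$ otherwise, so that $\mathbb EY=I$. By Hoeffding's lemma,
$$\mathbb E(1+\xi/2)^{1-\tau}=\mathbb Ee^{-\tau Y}\le e^{-\tau I+\tau^2}.$$
Thus (a) follows from (10).

For (b), write the $l$th product in $W_m$ as $3^{B_l}2^{-m}$, with independent $B_l\sim\mathrm{Bin}(m,1/2)$. The ratio $p_i/p_{i-1}=(m-i+1)/i$ is at most $1/2$ for $i>t$, at least $(1+4\eta)/3$ for $i\le t$, and at least $1/3$ for $i\le3m/4$. With $r=\lceil\log_3(54/\eta)\rceil\le\eta m$, it follows that
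$$\mathbb P(B_l>t)\le p_t,\qquad\mathbb E[3^{B_l};\,B_l\le t]\le3^tp_t/\eta,\qquad p_{t+r}\ge\eta p_t/162.$$
Fix $l$. By the first two bounds and Markov's inequality,
$$\mathbb P\Big(\sum_{l'\ne l}3^{B_{l'}}\le6\cdot3^t/\eta\Big)\ge(1-1/N)^{N-1}-\frac16\ge\frac16.$$
If in addition $B_l=t+r$, the $l$th term accounts for at least $9/10$ of the sum. These events are disjoint for different $l$, so their union has probability at least $Np_{t+r}/6\ge c\eta$. On that union,
$$W_m\ge3^t2^{-m}p_t=\mathbb P\big(\mathrm{Bin}(m,3/4)=t\big).$$
We conclude by (11), since $\mathrm{kl}(t/m,3/4)\le(2\eta)^2/(3/16)\le22\eta^2$. $\square$

### D.2. Construction of the prior

We proceed in stages $j=6,7,\dots$. Stage $j$ has a sample size $m=m_j$, a number $\gamma=\delta_m^{1/j}$, and an index set
$$\mathcal K_j=\big\{k\text{ a power of }2:\ \gamma^{-2}\log^4m\le k\le\gamma m^{2/3}\big\}.$$
For fixed $j$, we have $\gamma\to0$ as $m\to\infty$, and $\gamma\ge(\delta_1/m)^{1/j}$. So $\gamma\sqrt m\to\infty$ and $\mathcal K_j$ is eventually non-empty. For $k\in\mathcal K_j$,
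$$\gamma\sqrt k\ge\log^2m,\qquad k^2/m\le\gamma^{3/2}\sqrt k.\tag{12}$$

Choose $m_j\ge2m_{j-1}$ so large that every element of $\mathcal K_j$ exceeds $j$ and all earlier indices. We also require $m_j$ to be large enough for the estimates below that are said to hold for large $m$. Their thresholds depend on $j$ and $(\delta_n)$, but not on $f_0$ or $\beta$.

Within stage $j$, let $r_l(x)=\pm1$ according to the $(m+l)$th binary digit of $x$. Under any histogram density on $2^m$ equal bins, the variables $r_l(X_i)$ are independent fair signs.

Treat the indices $k\in\mathcal K_j$ in increasing order. Apply Lemma 4 to the sum of $\Pi_0$ and all components already constructed. Call the resulting smooth density $f_k^*$ and its histogram $g_k$. Put
$$\sigma_k=\sqrt{k/m},\qquad\eta_k=\tfrac1{10}\big(\gamma\sqrt k/m\big)^{1/2},\qquad v_k=(1-\sigma_k^2)^{m/2}e^{\gamma\sqrt k}.$$
For large $m$, we have $v_k\le1$ and $\eta_k$ is in the range of Lemma 5. Let $N_k$ be the integer that lemma provides. Define two probability measures:

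- $\mu_k$ is uniform on the densities $g_k(1\pm\sigma_kr_l)$, $1\le l\le j+1$;
- $\nu_k$ is uniform on the densities $g_k(1+ar_{j+1+l})$, $1\le l\le N_k$.

The prior is the normalization of
$$\Pi=\Pi_0+\sum_j\sum_{k\in\mathcal K_j}e^{-3k}(\mu_k+v_k\nu_k).$$
The added mass is less than one, and it can be made arbitrarily small by increasing $m_6$. For $a=1/2$, all added densities are at least $1/4$.

Put $S_{l,n}=\sum_{i\le n}r_l(X_i)$. Let $W_{k,n}$ be the average in Lemma 5, formed from the signs $r_{j+1+l}(X_i)$. For $r=\pm1$ we have $1+\sigma r=\sqrt{1-\sigma^2}\,e^{r\operatorname{artanh}\sigma}$. The posterior odds of the $\nu_k$-component against the $\mu_k$-component are therefore exactly
$$O_{k,n}=\frac{e^{\gamma\sqrt k}\,V_{k,n}}{G_{k,n}},\tag{13}$$
where
$$V_{k,n}=(1-\sigma_k^2)^{(m-n)/2}W_{k,n},\qquad G_{k,n}=\frac1{j+1}\sum_{l\le j+1}\cosh\big(S_{l,n}\operatorname{artanh}\sigma_k\big)\ge1.$$
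We shall use $\sigma_k\le\operatorname{artanh}\sigma_k\le2\sigma_k$.

### D.3. Proof of (i)

Let $f_0\in\mathscr F_\beta$. The component $\Pi_0$ contributes at most $T_n(\Pi_0,\beta,M)$ to the posterior tail. We split the added components into two groups.

*The $\nu_k$-components of stages with $n\le128m_j$.* The posterior weight of each is at most $\min(1,O_{k,n})$. Uniformly over $\mathscr F_\beta$,
$$\|f_0-\bar f_0\|_1\le C_\beta2^{-m\min(\beta,1)}.$$
So we may compute the expected total weight of these components in stage $j$ under $\bar f_0$, at a cost $O(m^{-2})$. The signs are then independent and fair.

If $n\le m/2$, then $\mathbb EO_{k,n}\le e^{-k/4+\gamma\sqrt k}\le m^{-3}$ for large $m$.

Suppose that $n>m/2$, and put $\tau=16\sigma_k^2$. For large $m$ we have $\sigma_k^2\le1/256$. We claim that
$$\mathbb EV_{k,n}^{1-\tau}\le(m+1)e^{256k^2/m}.\tag{14}$$
For $n\le m$ this follows from $\mathbb EV_{k,n}\le1$. For $n>m$, Lemma 5(a) bounds the left side by
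$$(m+1)\exp\big\{(n-m)(\sigma_k^2-2\sigma_k^2+256\sigma_k^4)+256m\sigma_k^4\big\},$$
which proves the claim.

Consider the event $\max_{l\le j+1}|S_{l,n}|\le2\gamma\sqrt m$, which does not depend on $k$. Each value of $S_{l,n}$ has probability at most $n^{-1/2}$. For large $m$, the event thus has probability at most
$$(8\gamma)^{j+1}=8^{j+1}\gamma\,\delta_m\le\delta_m.$$
Outside it, $G_{k,n}\ge e^{2\gamma\sqrt k}/(2j+2)$. Use $\min(1,x)\le x^{1-\tau}$ together with (12)–(14). For large $m$, the contribution of the complementary event to $\mathbb E\min(1,O_{k,n})$ is at most
$$(2j+2)(m+1)\exp\big\{(256\sqrt\gamma-\tfrac12)\gamma\sqrt k\big\}\le m^{-3}.$$

Summing over $k$, stage $j$ contributes at most
$$O(m_j^{-2})+\delta_{m_j}\mathbf 1\{m_j<2n\}.$$
At most eight stages have $n/128\le m_j<2n$, and each of them satisfies $\delta_{m_j}\le128\delta_n$. Since $\delta_n\ge\delta_1/n$, the whole group contributes $O(\delta_n)$.

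*The remaining added atoms with $h(f,f_0)>M\epsilon_{n,\beta}$.* Proposition 1, applied to $\Pi_0$, allows us to use Lemma 3. The square roots of the masses of all the $\mu_k$-atoms sum to at most $\sum_k\sqrt{2k}\,e^{-3k/2}<\infty$.

An atom $f=g_k(1+ar_l)$ of $\nu_k$ satisfies $\int r_l(f-\bar f_0)=a\ge1/2$. Outside finitely many stages, whose number depends only on the class $\mathscr F_\beta$, this gives $\|f-f_0\|_1\ge1/4$, and hence $h(f,f_0)\ge1/8$. The finitely many exceptional atoms can be counted with the $\mu_k$-atoms.

For $n>128m_j$ we have $\sqrt{N_k}\le e^{n/256}$. The expected posterior weight of the group is therefore at most
$$Ce^{Cn\epsilon_{n,\beta}^2}\big(e^{-M^2n\epsilon_{n,\beta}^2/2}+e^{n/256-n/128}\big)^{1/2}.$$
This is $O(1/n)$ for large $M$. All bounds are uniform over $\mathscr F_\beta$, which proves (i). $\square$

### D.4. Proof of (ii) and (iii)

Fix $\beta>1/4$ and take $n=m=m_j$. Let $k$ be the largest power of two not exceeding $c_\beta m^{1/(2\beta+1)}$. As $j\to\infty$ we have $\gamma=m^{-o(1)}$, while $0<1/(2\beta+1)<2/3$. Hence $k\in\mathcal K_j$ for all large $j$, and $f_k^*\in\mathscr F_\beta$ by (9). For (iii) with $\beta\le1/4$, use the index chosen for $\beta=1$; then (9) still applies.

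First suppose that the observations come from $g_k$. Let $E_1$ be the event $\max_{l\le j+1}|S_{l,m}|\le\gamma\sqrt m/8$. By Stirling's formula, $\mathbb P(E_1)\ge(c\gamma)^{j+1}$. Let $E_2$ be the event in Lemma 5(b) for $W_{k,m}$. The two events involve different signs, so they are independent.

On $E_1\cap E_2$, for large $m$, (12) gives
$$G_{k,m}\le e^{\gamma\sqrt k/4},\qquad W_{k,m}\ge e^{-\gamma\sqrt k/2},\qquad\text{and hence}\quad O_{k,m}\ge e^{\gamma\sqrt k/4}.$$
Consider the posterior denominator $\int\prod_{i\le m}(f/g_k)(X_i)\,\Pi(\mathrm df)$. Its parts behave as follows.

- On $E_1\cap E_2$, the $\nu_k$-component contributes $e^{-3k}v_kW_{k,m}\ge e^{-4k+\gamma\sqrt k/2}$. The $\mu_k$-component contributes at most $e^{-\gamma\sqrt k/4}$ times as much.
- By Lemma 4, $\Pi_0$ and the components of smaller index contribute at most $e^{-4k}$, except with probability $2e^{-k}$.
- The remaining components have indices at least $2k$, and total mass at most $3e^{-6k}$. By Markov's inequality they contribute at most $e^{-4k}$, except with probability $3e^{-2k}$.

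So, with probability at least $(c\gamma)^{j+1}\mathbb P(E_2)-5e^{-k}$, the $\nu_k$-component has posterior weight at least $8/9$, and one of its atoms $f^\circ$ has weight at least $4/5$. In that case $\|\hat f_m-f^\circ\|_1\le2/5$. Since $\|f^\circ-g_k\|_1=a\ge1/2$, we get
$$\|\hat f_m-g_k\|_1\ge1/10.$$

Now take $f_0=f_k^*$, and recall that $\|f_k^*-g_k\|_1\le Cm2^{-m}$. It follows that
$$\mathbb E_0\|\hat f_m-f_0\|_1^2\gtrsim(c\gamma)^{j+1}\mathbb P(E_2)-5e^{-k}-Cm^22^{-m}.\tag{15}$$
For large $m$,
$$(c\gamma)^{j+1}\sqrt\gamma\ge\gamma^{j+2}=\delta_m^{1+2/j}.$$
If $a=1/2$, then $\mathbb P(E_2)\ge c\eta_k\gtrsim\sqrt\gamma\,(\epsilon_{m,\beta}^2/m)^{1/4}$. If $a=1$, then $\mathbb P(E_2)\ge1/e$. The subtracted terms in (15) are smaller than every power of $m$, whereas $\delta_m\ge\delta_1/m$. For all large $j$, the risk is therefore at least a constant, depending on $\beta$, times
$$\delta_m^{1+2/j}(\epsilon_{m,\beta}^2/m)^{1/4}\quad\text{for }\Pi_1,\qquad\qquad\delta_m^{1+2/j}\quad\text{for }\Pi_2.$$
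Since $\delta_{m_j}\to0$ and $1+2/j\to1<\theta$, assertions (ii) and (iii) follow. $\square$

## References

Barron, A.R., Cover, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

Barron, A., Schervish, M.J., Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

Belitser, E., Ghosal, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Ann. Statist.* 31, 536–559.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I., van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40, 2069–2101.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

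Gao, C., Zhou, H.H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44, 318–345.

Ghosal, S., Ghosh, J.K., van der Vaart, A.W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Hoffmann, M., Rousseau, J., Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Martin, R., Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

Polyanskiy, Y., Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In: *Convexity and Concentration*, Springer, 211–249.

Scricciolo, C. (2014). Bayesian adaptation. arXiv:1407.2219.

Shen, X., Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* 29, 687–714.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

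Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
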